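# Read-Restricted Monotone CNF/DNF Dualization in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a monotone CNF formula with $m$ clauses over $n$ variables, none of which occurs more than $k$ times, and let $D$ be its reduced DNF. Domingo, Mishra, and Pitt computed $D$ in time $O(|D|\cdot n^{k+3})$, and Eiter, Gottlob, and Makino lowered the exponent to $k+2$. For every fixed $k$ we give a deterministic algorithm with the optimal running time $O(n+|D|)$. It lists the terms as a Gray code, each by its difference from the preceding one. The terms can also be written in full with worst-case delay proportional to their length or, by a randomized algorithm, in expected linear time and polynomial space. When the function is available only through membership queries, both $C$ and $D$ can be found in time $O(nm+|D|)$.

**Keywords:** dualization, read-restricted formulas, hypergraph transversals, constant amortized time, Gray codes, membership queries

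## 1. Introduction

A Boolean function $f:\{0,1\}^n\to\{0,1\}$ is *monotone* if raising an input bit never lowers its value. Such a function has a unique reduced CNF $C$ and a unique reduced DNF $D$. A formula is *read-$k$* if no variable occurs in it more than $k$ times. We write $m$ for the number of clauses, $|D|$ for the number of terms, and $\|C\|$, $\|D\|$ for the lengths of the formulas. We study two problems.

*Read-$k$ conversion:* From a read-$k$ monotone CNF, compute $D$.

*Read-$k$ identification:* From an oracle for a function that has a read-$k$ monotone CNF, compute both $C$ and $D$.

Since $D$ may be exponentially longer than $C$, running times are measured against the output as well as the input. Without a read restriction, Fredman and Khachiyan (1996) solved conversion in time quasi-polynomial in the combined length $N$. A recent preprint (arXiv:2612.11633) lowers the bound for the associated decision problem to $N^{O(\sqrt{\log N/\log\log N})}$. Kobayashi, Kurita, and Wasa (2026) show that polynomial time is impossible under the Exponential Time Hypothesis (ETH).

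For constant $k$, Domingo, Mishra, and Pitt (1999, Theorem 2) solved conversion in time $O(|D|\cdot n^{k+3})$ and deduced an incremental polynomial time algorithm for identification. Eiter, Gottlob, and Makino (2003) obtained delay $O(\|C\|\cdot n^{k+1})$, hence total time $O(|D|\cdot n^{k+2})$. They also obtained polynomial total time for $k=O(\log\|C\|)$, with a bound at least quadratic in $|D|$. Elbassioni, Hagen, and Rauf (2008) produce the $i$th term in time $c(k)(i+n)^{O(1)}$.

More is known when the clauses are short. For clauses of size at most $\ell$, Bartier, Defrain, and Mc Inerney (2024) achieve delay $\ell^k n^{O(1)}$. They leave open the question of Conte, Kanté, Marino, and Uno (2019) whether delay $c(k)n^{O(1)}$ is possible for clauses of any size. The result closest to ours is due to Eppstein (2009), who spends constant time per term when $k$ is constant and every clause has two variables.

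We obtain constant time per term with no restriction on the clauses. Below, $O_k$ hides a factor $2^{k^{O(1)}}$.

1. Conversion can be done deterministically in time $O_k(n+|D|)$, each term being given by its difference from the preceding one (Theorem 7). With terms written in full, the time is $O(n+\|C\|+\|D\|)+c(k)$, where the first constant is absolute (Corollary 8). Both bounds are optimal for every fixed $k$.
2. After $O_k(n)$ preprocessing, the terms can be written in full with delay $O_k(m)$, which is proportional to the length of a term (Theorem 9). In particular, the question above has a positive answer.
3. Expected time $O_k(n+\|D\|)$ is possible in space polynomial in $n$ for fixed $k$ (Theorem 10).
4. Identification can be done deterministically in total time $O_k(n(m+1)+|D|)$ (Theorem 13).

The deterministic algorithms do not run in polynomial space. Our dependence on $k$ is also too large to improve the known result for logarithmic $k$. Under ETH this dependence cannot be polynomial, since every formula is read-$m$.

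### *1.1. Motivation*

***Graph-theory applications.*** The terms of $D$ are the minimal transversals of a hypergraph of maximum degree $k$. Equivalently, they are the minimal covers of a ground set by given sets of size at most $k$. Thus our result lists, in constant amortized time, the minimal edge covers of an arbitrary graph, the minimal dominating sets of a bounded-degree graph, and the maximal independent sets of a bounded-degree hypergraph.

***Computational learning theory.*** For $k\ge2$, identification can require $\Omega(|D|)$ membership queries (see Domingo et al., 1999, Section 2.3). Theorem 13 meets this bound in running time as well as in queries, apart from $O_k(n)$ steps per clause.

### *1.2. Overview*

Our algorithm walks through a tree on the terms of $D$ in which neighbors differ in few variables. It reads the children of each node from tables indexed by partial descriptions of that node. The tables may be exponentially large. The main step is to prove that they are nevertheless exponentially *smaller* than $D$, so that the output pays for them.

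Section 2 fixes terminology, Section 3 treats conversion, and Section 4 treats identification. The polynomial-space algorithm is in the appendix.

## 2. Preliminaries

### *2.1. Boolean formulas, etc.*

***Covers and minterms.*** Clauses, terms, and assignments are regarded as subsets of $V=\{1,\dots,n\}$. A CNF $C$ is a list of $m$ nonempty clauses. It is *reduced* if no clause contains another, which we do not assume until Section 4. All CNFs are read-$k$, with $k\ge2$. For $X\subseteq V$, let $N(X)$ be the set of clauses meeting $X$, so that $|N(X)|\le k|X|$.

A *cover* is a set that meets every clause. A *minterm* is a minimal cover, and $D$ is the set of minterms. A variable $x$ *owns* the clause $E$ in $T$ if $E\cap T=\{x\}$. A cover is a minterm exactly when each of its variables owns a clause. Hence every minterm has between $m/k$ and $m$ variables.

For a cover $Z$, the minterm $\operatorname{trim}(Z)$ is obtained by scanning $Z$ in increasing order and deleting each variable whose deletion leaves a cover. With one counter per clause, this takes time $O(k|Z|)$ when $Z$ is sorted.

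***Simple formulas.*** Call $C$ *simple* if every clause has at least two variables and $n\le2m^k$. We simplify an arbitrary formula in two steps.

First, a variable that forms a unit clause belongs to every minterm. We set these variables aside, delete the clauses containing them, and drop all variables that no longer occur. The number of minterms does not change.

Second, call two variables *twins* if they occur in the same clauses. There are at most $m^k$ classes of twins. From each class $x_1,\dots,x_p$ with $p>2$ we delete $x_3,\dots,x_p$, and call them the *copies* of $x_2$.

The result is simple, and partition refinement finds it in time $O(n+\|C\|)$. A minterm contains at most one variable from each class. So each original minterm arises exactly once as an *expansion* of a minterm of the simple formula: replace some variables by copies, and restore the variables set aside. Formulas with at most one clause are trivial, so we take $m\ge2$ for simple formulas.

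### *2.2. Complexity issues*

We use a unit-cost random access machine whose words can hold a memory address. When exponential space is used, as it is by any algorithm that stores $D$, the long words serve only as pointers and counters. A list of terms is in *difference form* if each term after the first is given by its symmetric difference with its predecessor. The *delay* is the longest time from one output to the next, or to termination.

Logarithms are binary, and $\operatorname{poly}_k(m)$ stands for $m^{k^{O(1)}}$. The inequality $x^a2^{-x/b}\le(ab)^a$, valid for $x\ge0$ and $a,b\ge1$, shows that whenever $b=k^{O(1)}$,
$$\operatorname{poly}_k(m)\,2^{-m/b}=O_k(1)\qquad\text{and}\qquad(\log m)^b=O_k(m).\tag{1}$$

In an *alternating traversal* of a rooted tree (Sekanina, 1960; Uno, 2003), a depth-first search outputs nodes of even depth on entry and nodes of odd depth on exit. At most three edges are traversed between consecutive outputs. The first output is the root, and the last is the root or one of its children.

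*Observation 1.* A list of the minterms of the simplified formula in difference form can be turned into such a list for the original formula, as it is produced. This takes $O(n)$ initial time and space, and constant time per variable changed and per term output. The largest difference grows by at most a constant.

Indeed, keep a linked list of those variables of the current minterm $T$ that have copies. The expansions of $T$ form a tree, in which a child replaces one further variable lying later in the list than all those already replaced. Each child is found in constant time. An alternating traversal of this tree starts at $T$ and ends within one replacement of $T$.

### *2.3. Membership queries*

The learner knows $k$ and holds an $n$-bit register. In one step it may flip a bit or ask for the value of $f$ on the register. If every query must instead be written afresh, the time bound of Section 4 is multiplied by $n$, and the number of queries is unchanged.

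## 3. The conversion problem

Except in the statements of the theorems and the corollary, and in Section 3.2, $C$ is assumed to be simple throughout this section.

### *3.1. A first attempt*

We start from reverse search (Avis & Fukuda, 1996). As in Eppstein (2009), the parent of a solution is obtained by a small step toward a fixed solution.

Fix a minterm $R$ and, for each clause $E$, a variable $\rho(E)\in E\cap R$. Put $R(u)=\{\rho(E):u\in E\}$. For a minterm $Z$ and $u\in Z\setminus R$, the set $(Z\setminus\{u\})\cup R(u)$ is a cover, and we define
$$\operatorname{up}(Z,u)=\operatorname{trim}\big((Z\setminus\{u\})\cup R(u)\big).$$

*Observation 2.* If $T=\operatorname{up}(Z,u)$, then $u\notin T$, $T\setminus Z\subseteq R(u)$, and $|Z\setminus T|\le k^2$.

For the last claim, each $z\in Z\setminus T$ owns a clause in $Z$. The cover $T$ must meet this clause in a variable of $R(u)$, and $|N(R(u))|\le k^2$.

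A *pivot rule* $\pi$ chooses a variable of $Z\setminus R$ for every minterm $Z\ne R$. Let the parent of $Z$ be $\operatorname{up}(Z,\pi(Z))$. The part of a minterm outside $R$ strictly shrinks on passing to its parent. We therefore obtain a tree on $D$, rooted at $R$, in which $Z$ has depth at most $|Z\setminus R|$.

A *move* is a triple $\mu=(u,X,Y)$ with $u\in X\setminus R$, $|X|\le k^2$, and $Y\subseteq R(u)$. There are $\operatorname{poly}_k(m)$ moves, and each satisfies $|N(X\cup Y)|\le2k^3$. Write $\mu(T)=(T\setminus Y)\cup X$. The move *fits* the minterm $T$ if
$$X\cap T=\emptyset,\qquad Y\subseteq T,\qquad \mu(T)\in D,\qquad \operatorname{up}(\mu(T),u)=T.$$
It is *legal* at $T$ if it fits and $\pi(\mu(T))=u$. By Observation 2, the legal moves correspond bijectively to the children of $T$.

Let $\operatorname{top}(Z)$ be the largest variable of $Z\setminus R$, or $0$ if there is none. Except in the appendix we use the rule $\pi=\operatorname{top}$. A move that fits $T$ is then legal if and only if $u=\operatorname{top}(X)>\operatorname{top}(T)$.

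Whether a move fits depends on very little of $T$. Put $q=4k^4$. The *status* of a clause $E$ in $T$ consists of the number $\min(|E\cap T|,q+1)$ and, when this number is $1$, the owner of $E$. A clause has at most $m+n$ possible statuses.

**Lemma 3.** *There is a deterministic procedure that decides in time $\operatorname{poly}_k(m)$ whether a given move fits a minterm $T$, and whose only access to $T$ is to inspect, adaptively, the statuses of at most $q$ clauses. These include all clauses of $N(X\cup Y)$.*

**Proof:** Let $J=X\cup R(u)$, so $|J|\le2k^2$. Inspect $N(J)$, let $K$ be the set of owners found, and put $L=J\cup K$. Then inspect $N(L)$. Since $|L|\le(k+1)|J|\le4k^3$, at most $q$ clauses are inspected.

A variable of $T\cap J$ owns a clause, and that clause lies in $N(J)$. Hence $T\cap L=K$. Let $T^\circ=T\setminus L$. This set meets every clause outside $N(L)$. It meets $E\in N(L)$ exactly when $|E\cap T|>|E\cap K|$, which the status reveals because $|K|\le q$. So for every $L'\subseteq L$ we can decide whether $T^\circ\cup L'$ is a cover.

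Each variable of $T^\circ$ owns a clause of $T$ outside $N(J)$. It therefore cannot be deleted from any cover contained in $T\cup J=T^\circ\cup L$.

The conditions $X\cap T=\emptyset$ and $Y\subseteq T$ can be read from $K$. If they hold, both $\mu(T)$ and $(\mu(T)\setminus\{u\})\cup R(u)$ have the form $T^\circ\cup L'$. By the preceding two paragraphs, we can test whether the first is a minterm, and trim the second, by considering variables of $L$ alone. □

Trying every move at every node lists $D$ in time $\operatorname{poly}_k(m)\cdot|D|$, which is no better than the known bounds. If clauses are short, one step in the tree affects only boundedly many relevant moves, and the children can be maintained directly, as Eppstein does. This fails for long clauses. For the edge covers of a complete graph, for example, the status of one clause bears on the insertion of $m-1$ different variables.

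### *3.2. Counting minterms*

The remedy rests on two counting lemmas. Both apply to any read-$k$ CNF whose clauses have at least two variables. Put $\gamma=1/(4k^3)$.

**Lemma 4.** *There are a set $U\subseteq V$ with $|U|\ge2\gamma m$ and minterms $Z_B$, for $B\subseteq U$, such that $Z_B\cap U=U\setminus B$. In particular, $|D|\ge2^{2\gamma m}$. After $O_k(n)$ preprocessing, $Z_B$ can be computed from $B$ in time $O_k(m)$.*

**Proof:** Take a minterm $T$, and for each $v\in T$ a clause $P_v$ that it owns. In each clause $E$ choose $x_E\in E\cap T$ and $y_E\in E\setminus\{x_E\}$. For $u\in T$ let $Q_u=\{y_E:x_E=u\}$. Then $u\notin Q_u$ and $|Q_u|\le k$.

Form a digraph on $T$ with an arc $u\to v$ whenever $v\ne u$ and $Q_u$ meets $P_v$. The set $Q_u$ meets at most $k^2$ clauses, one of which is $P_u$, so all out-degrees are less than $k^2$. Every subgraph thus has a vertex with fewer than $2k^2$ neighbors. Greedy coloring in smallest-last order (Matula & Beck, 1983) uses at most $2k^2$ colors and linear time. The largest color class is an independent set $U$ with $|U|\ge|T|/(2k^2)\ge2\gamma m$.

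For $B\subseteq U$ put
$$T_B=(T\setminus B)\cup\bigcup_{u\in B}Q_u.$$
This is a cover, since it contains $x_E$ or $y_E$ for every $E$. For distinct $u,v\in U$, the set $Q_u$ misses $P_v$, and in particular does not contain $v$. Hence $T_B$ misses $B$, and each $v\in U\setminus B$ owns $P_v$ in $T_B$. So $Z_B=\operatorname{trim}(T_B)$ has the required property. All the variables involved are among the at most $2m$ variables $x_E,y_E$, which we sort in advance. □

The second lemma says that fixing the owners of a small set of clauses leaves exponentially many minterms. Smallness has to be measured by a weight, since one long clause can interfere with all the others.

For each clause $F$ choose two of its variables, called the *marks* of $F$. The *weight* $w(E)$ is the number of clauses that have a mark in $E$. For a set $S$ of clauses let $w(S)=\sum_{E\in S}w(E)$. Then
$$|S|\le w(S)\qquad\text{and}\qquad w(C)\le2km.$$
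Let $V(S)$ be the union of the clauses of $S$. An *$S$-pattern* is a set $Z\cap V(S)$, where $Z$ is a cover of $C$ that meets each clause of $S$ exactly once.

**Lemma 5.** *If $w(S)\le m/(4k)$, there are at most $2^{-\gamma m}|D|$ $S$-patterns.*

**Proof:** Let $A=Z\cap V(S)$ be an $S$-pattern, and note that $|A|\le|S|$. Form $C'$ by deleting the clauses that meet $A$ and erasing $V(S)$ from the others. At most $k\,w(S)$ clauses are deleted. No clause becomes empty, because $Z$ is a cover.

A clause that becomes a unit has lost one of its marks, so there are at most $w(S)$ units. Removing them as in Section 2.1 deletes at most $k\,w(S)$ further clauses. At least $m/2$ clauses remain, each with two or more variables. By Lemma 4, $C'$ has at least $2^{\gamma m}$ minterms.

If $X$ is a minterm of $C'$, then $A\cup X$ is a cover of $C$. In this cover each variable of $A$ owns a clause of $S$, and each variable of $X$ owns the original of a clause that it owned in $C'$. Thus at least $2^{\gamma m}$ minterms of $C$ meet $V(S)$ in exactly $A$. Different patterns give disjoint families of minterms. □

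### *3.3. The linear-time algorithm*

We now replace the search for children by table lookup, in the spirit of Arlazarov, Dinic, Kronrod, and Faradzev (1970).

Partition the clauses into $g$ *groups*, in a way to be specified. Let $\mathcal I$ be the family of all sets of at most $q$ groups, so $|\mathcal I|\le(g+1)^q$. The *signature* of a move at $T$ is the set of groups containing a clause inspected by the procedure of Lemma 3. It belongs to $\mathcal I$.

For $I\in\mathcal I$, the *$I$-view* of $T$ consists of $I$, the value $\operatorname{top}(T)$, and the statuses of all clauses in the groups of $I$. This view determines which moves are legal at $T$ with signature $I$. To find them, run the procedure on each move, and abandon the move if it asks for a clause outside the view.

We keep one *record* for each view encountered. It holds the view, the list of moves just described, and an array of *links*. The array has one slot for every possible *change*, meaning a new value of $\operatorname{top}$ together with new statuses for at most $2k^3$ named clauses. There are $\operatorname{poly}_k(m)$ changes. A link points to the record of the view that results from the change, where clauses outside the view are ignored.

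Links are initially empty. When an empty link is needed, we write down the resulting view, look it up in a binary trie of the existing views, create its record if it is new, and fill in the link.

The following procedure is called with $T=R$ and the records of the views of $R$. The set $T$ is modified in place.

```
table-search(T, (rec[I] : I ∈ 𝓘)):
    if the depth of T is even, output T
    for each I ∈ 𝓘 and each move μ in the list of rec[I]
        apply μ to T and compute the resulting change
        for each I' ∈ 𝓘
            new[I'] ← the record linked to rec[I'] by this change
        table-search(T, (new[I'] : I' ∈ 𝓘))
        undo μ
    if the depth of T is odd, output T
```

**Lemma 6.** *Let $\nu$ be the total number of distinct views of minterms. Then table-search outputs every minterm once, and consecutive outputs differ in $O(k^2)$ variables. It produces its first $t$ outputs, in difference form, within time*
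$$O_k\big((g+1)^q\,t\big)+\operatorname{poly}_k(m)\cdot\nu.$$
*For $t=|D|$ it also halts within this time.*

**Proof:** Each legal move has exactly one signature. So the procedure is an alternating traversal of the tree of Section 3.1, in which an edge changes at most $k^2+k$ variables.

For each clause $E$ we maintain a *counter* holding $|E\cap T|$ and the sum of the elements of $E\cap T$. The counter determines the status. Applying a move, undoing it, and computing the slot of its change take $k^{O(1)}$ steps. The old value of $\operatorname{top}$ and the old record pointers stay on the stack. Apart from creating records and filling links, each traversal of an edge therefore costs $O_k(|\mathcal I|)$.

Only views of actual minterms receive records. Creating one record and filling all of its links takes time $\operatorname{poly}_k(m)$ over the whole run. Initialization also takes time $\operatorname{poly}_k(m)$. □

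It remains to choose a constant number of groups for which $\nu$ is small.

**Theorem 7.** *Let $C$ be a read-$k$ monotone CNF formula over $n$ variables. Its reduced DNF $D$ can be listed in difference form, deterministically, in time $O_k(n+|D|)$. Consecutive terms differ in $O(k^2)$ variables.*

**Proof:** By Observation 1 we may assume that $C$ is simple. Put $\eta=\gamma/(4q^2)$. Call a clause *heavy* if its weight exceeds $\eta m$, and give each heavy clause a group of its own. Place the other clauses into groups one at a time, closing a group as soon as its weight exceeds $\eta m$. These *light* groups have weight at most $2\eta m$. All groups but at most one have weight greater than $\eta m$, so $g\le2k/\eta+1$ and $(g+1)^q=O_k(1)$.

Fix $I\in\mathcal I$, and let $G$ be the union of its light groups. Then
$$|G|\le w(G)\le2q\eta m=\frac{\gamma m}{2q}\le\frac m{4k}.$$
The $I$-view of a minterm $T$ can be specified in three stages.

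1. Give $\operatorname{top}(T)$ and the statuses of the at most $q$ heavy clauses. There are at most $(n+1)(m+n)^q=\operatorname{poly}_k(m)$ choices.
2. Give $\min(|E\cap T|,q+1)$ for each $E\in G$. There are at most $(q+1)^{|G|}\le2^{q|G|}\le2^{\gamma m/2}$ choices. This determines the set $S$ of clauses in $G$ that have an owner.
3. Give the $S$-pattern $T\cap V(S)$, which determines these owners. By Lemma 5 there are at most $2^{-\gamma m}|D|$ choices.

Summing over $I$, we find that the second term in Lemma 6 is at most
$$\operatorname{poly}_k(m)\,2^{-\gamma m/2}\,|D|.\tag{2}$$
By (1), this is $O_k(|D|)$. So is the first term. □

**Corollary 8.** *The formula $D$ can be written in full, deterministically, in time $O(n+\|C\|+\|D\|)+c(k)$. The implied constant is absolute, and $c$ depends only on $k$.*

**Proof:** Simplification, expansion, and writing take time $O(n+\|C\|+\|D\|)$. Let the simplified formula have $m'$ clauses and minterm set $D'$. The remaining work is at most $a_k|D'|$, for some $a_k$ depending only on $k$. If $m'\ge ka_k$, every minterm has at least $a_k$ variables, so this work is at most $\|D\|$. Otherwise the simplified formula has size bounded by a function of $k$. □

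Exchanging $\wedge$ and $\vee$ gives the same bounds for converting a read-$k$ DNF to CNF.

### *3.4. Delay and space*

Theorem 7 is an amortized bound, since the search pauses whenever it builds a record. For a worst-case bound we use smaller groups, and output the minterms of Lemma 4 while the search gets ahead. The use of a queue to even out delay is standard (see Uno, 2003).

**Theorem 9.** *Let $C$ be a read-$k$ monotone CNF formula with $m$ clauses over $n$ variables. After deterministic preprocessing in time $O_k(n)$, the terms of $D$ can be written in full with delay $O_k(m)$.*

**Proof:** Each expansion can be written in time $O(m)$, so assume that $C$ is simple. Use groups of
$$b=\left\lceil\frac{\gamma m}{q\log(m+n)}\right\rceil$$
clauses, the last possibly smaller. Then $g\le k^{O(1)}\log m$, and $(g+1)^q=O_k(m)$ by (1). For each $I$, the number of $I$-views is at most
$$(n+1)(m+n)^{qb}\le\operatorname{poly}_k(m)\,2^{\gamma m}.$$
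Let $U$ be as in Lemma 4, and put $s=2^{|U|}\ge2^{2\gamma m}$. By (1), the second term in Lemma 6 is $O_k(s)$.

Run table-search in the background. When it produces $Z$, discard $Z$ if $Z=Z_{U\setminus Z}$, and otherwise append a full copy to a queue. Exactly the $s$ minterms $Z_B$ are discarded. The first $t$ minterms are processed within $a(s+tm)$ steps, where $a=O_k(1)$ can be computed from $k$.

In round $t=1,2,\dots$, advance the background process by $2am$ steps. Then output the next set $Z_B$ if $t\le s$, and the head of the queue if $t>s$.

Suppose that $s<t\le|D|$. By round $t$ the background process has been given $2amt\ge a(s+tm)$ steps. It has therefore queued at least $t-s$ minterms, of which $t-s-1$ have been removed. Hence the first round $t>s$ that finds the queue empty is $t=|D|+1$, and we stop there. Each round takes time $O_k(m)$. □

The large tables, and with them the long pointers, can be avoided by randomization.

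**Theorem 10.** *There is a randomized algorithm that always lists $D$ correctly, uses space $O(kn)+\operatorname{poly}_k(m)$, and takes expected time $O_k\big(n+|D|(\log 2m)^{O(k^4)}\big)$ in difference form. It writes $D$ in full in expected time $O_k(n+\|D\|)$.*

The proof is in the appendix.

## 4. The identification problem

Now let $C$ be the unknown reduced CNF of $f$. With $n+1$ queries, at $V$ and at the sets $V\setminus\{x\}$, we detect the constant $0$ function and find all unit clauses. We fix the variables of those clauses to $1$. From now on every clause of $C$ has at least two variables.

The outer loop is a familiar one (Angluin, 1988; Bioch & Ibaraki, 1995; Gunopulos et al., 2003). We keep a set $H\subseteq C$ of known clauses, initially empty. Let $r=m-|H|$ be the number of *missing* clauses. A *counterexample* is a cover of $H$ on which $f$ is $0$. In $O(n)$ steps we can enlarge it greedily to a maximal set on which $f$ is $0$. The complement of that set is a missing clause.

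Listing the minterms of $H$ afresh for each counterexample could cost $m|D|$ steps in all. We show that only the last $k^{O(1)}$ counterexamples can be expensive. Put
$$\varepsilon=(\gamma/10)^2,\qquad r_0=2k^2/\varepsilon.$$

### *4.1. Few missing clauses*

The *full test* lists the minterms of $H$ by Theorem 7, queries each, and stops at the first counterexample. If $E$ is missing, then $V\setminus E$ covers $H$, because $C$ is reduced. It therefore contains a minterm of $H$ on which $f$ is $0$. So the test ends without a counterexample if and only if $H=C$.

**Lemma 11.** *If $r\le r_0$, the full test takes time $O_k(n+|D|)$.*

**Proof:** A minterm of $H$ that covers $C$ is a minterm of $C$, so the test stops within $|D|+1$ outputs. The case $|H|\le1$ is trivial. Otherwise let $H'$ be the simplification of $H$, with $m'=|H|$ clauses, $n'\le2(m')^k$ variables, and minterm set $D'$. By Observation 1, Lemma 6, and (2), the time is
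$$O_k(n+|D|)+\operatorname{poly}_k(m')\,2^{-\gamma m'/2}\,|D'|.$$

Fix a set $B$ of at most $r$ variables meeting all missing clauses. For $Z\in D'$, choose $Z^*\in D$ inside $Z\cup B$. Each variable of $Z\setminus Z^*$ owns a clause of $H$ in $Z$, and $Z^*$ must meet that clause in $B$. Hence $|Z\setminus Z^*|\le kr$.

The set $Z$ is determined by $Z^*$, the subset $Z^*\setminus Z$ of $B$, and the set $Z\setminus Z^*$ of variables of $H'$. Thus
$$|D'|\le2^r(n'+1)^{kr}|D|\le\operatorname{poly}_k(m')\,|D|,$$
and (1) completes the proof. □

### *4.2. Many missing clauses*

Compute a minterm $T$ of $H$ and query it. Unless it is a counterexample, it is a minterm of $C$. Number the subsets of $T$ as $B_1,B_2,\dots$, by increasing size and then lexicographically. The set $B_i$ can be computed from $i$ in time polynomial in $|T|\le m$.

*Probe $i$* computes $B=B_i$ and the formula $H_B$ consisting of the clauses of $H$ that miss $T\setminus B$. It lists the minterms $X$ of $H_B$ by Theorem 9, applied to the variables occurring in $H_B$. For each $X$ it queries $(T\setminus B)\cup X$, which is a cover of $H$. It stops at the first counterexample.

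**Lemma 12.** *If $r>r_0$ and $f(T)=1$, then some probe $i$, started with $T$ in the register, finds a counterexample in a time $t_i$ satisfying $i^2t_i=O_k(|D|/m)$.*

**Proof:** Let $w$ be the weight function of $C$. For a missing clause $E$ put
$$G_E=\{F\in C:F\cap T\subseteq E\}.$$
Each clause $F$ contains a variable of $T$, and that variable occurs in at most $k$ clauses. So $F$ belongs to at most $k$ of the sets $G_E$. Since $w(C)\le2km$, some missing $E$ has $w(G_E)\le2k^2m/r\le\varepsilon m$.

Let $B=B_i=T\cap E$. Then $G_E$ is the set of clauses of $C$ that miss $T\setminus B$. Each variable of $B$ owns a clause of $G_E$ in $T$, so $|B|\le\varepsilon m$. The binary entropy of $\varepsilon$ is at most $2\sqrt\varepsilon$, and hence
$$i\le\sum_{j\le\varepsilon m}\binom mj\le2^{\gamma m/5}.$$

Let $d$ be the number of minterms of $G_E$. If $X$ is one of them, let $S$ be the set of clauses of $G_E$ that it meets exactly once. Then $X\subseteq V(S)$, the set $T\setminus B$ misses $V(S)$, and $(T\setminus B)\cup X$ covers $C$. Thus $X$ is an $S$-pattern. Summing Lemma 5 over all $S\subseteq G_E$ gives
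$$d\le2^{\varepsilon m-\gamma m}|D|\le2^{-9\gamma m/10}|D|.$$

The set $V\setminus E$ contains a minterm $X$ of $H_B$, and $(T\setminus B)\cup X$ misses $E$. So the probe finds a counterexample. Every minterm of $H_B$ that receives the answer $1$ is a minterm of $G_E$, so at most $d+1$ are listed.

Finally, since $G_E$ is reduced, each of its variables lies in one of its minterms: for $x\in F\in G_E$, trim the cover $(V\setminus F)\cup\{x\}$. Therefore $H_B\subseteq G_E$ has at most $md$ variables. By Theorem 9, $t_i\le\operatorname{poly}_k(m)\,d$. It follows that
$$i^2t_i\le\operatorname{poly}_k(m)\,2^{-\gamma m/2}|D|=O_k(|D|/m).\qquad□$$

The learner knows neither $r$ nor the right probe, so it shares its time among the possibilities, following Levin (1973). After every run in the procedure below, we undo all that the run wrote to memory or to the register, keeping only its answer. This costs a constant factor.

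```
find-counterexample(H):
    T ← a minterm of H;  if f(T) = 0, return T
    for τ = 1, 2, 4, ...
        run the full test for τ steps; if it ends, return its answer
        for each i ≤ min(√τ, 2^|T|)
            run probe i for τ/i² steps
            if it finds a counterexample, return it
```

**Theorem 13.** *Let $f$ be a function of $n$ variables whose reduced monotone CNF $C$ is read-$k$ and has $m$ clauses. Using membership queries alone, one can find $C$ and list $D$ in difference form, deterministically, in time $O_k(n(m+1)+|D|)$.*

**Proof:** Call find-counterexample and add the resulting clause to $H$, until the full test reports that $H=C$. Then apply Theorem 7.

The iteration with parameter $\tau$ takes time $O(\tau)$, because $\sum 1/i^2$ converges. There are at most $r_0+1$ calls with $r\le r_0$, and each costs $O_k(n+|D|)$ by Lemma 11. There are at most $m$ other calls, and each costs $O_k(n+|D|/m)$ by Lemma 12. □

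## Appendix

**Proof of Theorem 10:** By Observation 1 we may assume that $C$ is simple. We traverse the tree of Section 3.1 under a random pivot rule.

*The pivot rule.* Draw $j$ clauses uniformly and independently, with $j$ to be fixed below, and let $W$ be the set drawn. Order $W$ as in $C$. A clause is *foreign* in $Z$ if it has an owner outside $R$. If some clause of $W$ is foreign in $Z$, let $\pi(Z)$ be the owner of the first such clause. Otherwise call $Z$ *exceptional*, and for $Z\ne R$ let $\pi(Z)=\operatorname{top}(Z)$. The root is exceptional.

No variable outside $R$ is added on passing to a parent. So once a clause of $W$ has supplied the pivot, it is foreign in no higher node. Consequently every node has an exceptional ancestor, possibly itself, at distance at most $j$.

*Deciding legality.* The *summary* of $T$ consists of $\operatorname{top}(T)$ and the first $2k^3+1$ foreign clauses of $W$, or all of them if there are fewer. There are $\operatorname{poly}_k(m)$ summaries. With the counters from the proof of Lemma 6, the current summary is found in time $O(j)$.

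Given the summary, the legality of $\mu=(u,X,Y)$ can be decided by inspecting at most $q$ counters. Lemma 3 tells us whether $\mu$ fits. The counters it inspects also show which clauses of $N(X\cup Y)$ are foreign in $\mu(T)$, and who owns them. All other counters are unchanged. The first foreign clause of $W$ outside $N(X\cup Y)$, if there is one, appears in the summary, and its owner is not $u$. Together with $\operatorname{top}(T)$ and $X$, this determines whether $\pi(\mu(T))=u$.

We extend this test to arbitrary vectors of counter values by making it reject whenever it meets malformed data or exceeds its bounds on time or inspections.

*Counting legal moves.* Place the moves at the leaves of a balanced binary tree. For a summary $\alpha$, a node $v$ of this binary tree, and a vector $c$ of counter values, let $\varphi_{\alpha,v}(c)$ be the number of moves below $v$ that the test accepts. This is a sum of functions that each depend on at most $q$ coordinates of $c$, namely the indicators of the accepting runs.

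Let $c$ be the counter vector of $T$, and $p$ that of its nearest exceptional ancestor. They differ on a set $\Delta$ of at most $2k^3j$ clauses, which can be read from the stack in time $O_k(j^2)$. For $B\subseteq\Delta$, let $c^B$ agree with $c$ on $B$ and with $p$ elsewhere. Möbius inversion gives
$$\varphi_{\alpha,v}(c)=\sum_{A\subseteq\Delta}\psi(A),\qquad\text{where}\quad\psi(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\varphi_{\alpha,v}(c^B).$$
If $|A|>q$, each of the indicator functions ignores some coordinate in $A$, so $\psi(A)=0$.

For fixed $p$, the value $\psi(A)$ depends only on $\alpha$, $v$, $A$, and the restriction of $c$ to $A$. On entering an exceptional node, we tabulate all these values with $|A|\le q$. Let $M=\operatorname{poly}_k(m)$, with $M\ge2$, bound both the time for doing so and the number of moves. This bound does not depend on $j$. Tables are kept only for nodes on the current path, of which there are at most $m+1$. This gives the space bound.

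With the table, $\varphi_{\alpha,v}(c)$ is evaluated in time $O_k(j^q)$. We find the legal moves at $T$ by searching the binary tree and entering only nodes with a positive count. This takes one evaluation, plus $O(\log M)$ for each child of $T$. Apart from tabulation, the alternating traversal therefore takes time $O_k(|D|\,j^q\log M)$.

*The cost of tabulation.* Put $a=\gamma m/\log M$ and $j=\lceil(\log M)^2/\gamma\rceil$. A minterm with $|Z\setminus R|\le a$ has depth at most $a$, in a tree whose nodes have at most $M$ children. By Lemma 4, the number of such minterms is at most
$$2M^a=2^{1+\gamma m}\le2^{1-\gamma m}|D|.$$
Any other minterm has more than $a$ foreign clauses, so it is exceptional with probability at most $e^{-aj/m}\le1/M$. The expected time spent on tables is therefore at most
$$M\big(2^{1-\gamma m}+1/M\big)|D|=O_k(|D|).$$

Since $j\le k^{O(1)}\log^2m$, the expected total time is $O_k\big(n+|D|(\log m)^{2q+1}\big)$. By (1) and the bound $\|D\|\ge m|D|/k$, this is $O_k(n+\|D\|)$. Writing the terms in full adds $O(\|D\|)$. □
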